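# How Many Comparisons Does a Viterbi Step Need? Tight Bounds for Online Matrix-Vector (max, +)-Multiplication via Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cairo, Farina and Rizzi decode time-homogeneous Hidden Markov Models by online matrix-vector $(\max,+)$-multiplication. With exponential preprocessing, they spend $O(n^{3/2}\sqrt{\log n})$ time per vector, and every test they make involves at most four input numbers. We show that such tests can save the factor $\sqrt{\log n}$ and no more: $\Theta(n^{3/2})$ tests per vector are necessary and sufficient.

This is the first level of a hierarchy. With tests on six numbers the answer is $\Theta(n^{4/3})$, and with ten it is $\Theta(n^{6/5})$. In general, $O(n^{1+1/g})$ expected linear tests on $2g$ numbers suffice, and this is optimal for every $g$ for which Erdős's girth conjecture holds. The lower bounds allow randomization, unlimited preprocessing, and tests that are arbitrary functions of their arguments. They also show, unconditionally, that in this model the online problem is polynomially harder than the batched one.

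## Introduction

A Hidden Markov Model (HMM) explains a sequence of observations by an unobserved Markov chain. Recovering the most probable sequence of hidden states is a basic task in coding, speech recognition and sequence analysis.

**Maximum a posteriori decoding (MAPD).** For $n$ states and $m$ observations, the algorithm of Viterbi (1967) solves this problem with $\Theta(mn^2)$ comparisons. Cairo, Farina and Rizzi (2016), henceforth CFR, treat each step as the $(\max,+)$-product of a fixed matrix with a newly revealed vector. They obtain $O(n^2/\log n)$ time per vector after polynomial preprocessing. They also ask how much exponential preprocessing can gain, and their Theorem 4 reaches $O(n^{3/2}\sqrt{\log n})$.

Both algorithms branch only on comparisons between two differences, such as $A[i,j]-A[i,j']\le b[j']-b[j]$. We ask how far any algorithm can go with tests on four numbers, and what it gains from five, six or more.

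Much is known when all the vectors arrive together. Fredman (1976) multiplies two matrices with $O(n^{5/2})$ linear tests on four numbers. The method of Kane, Lovett and Moran (2019) needs only $O(n^2\log^2 n)$ tests on eight numbers. Both rely on comparing entries of different vectors. Lower bounds for sparse linear tests are known for $k$-SUM and its relatives (Erickson 1999; Ailon and Chazelle 2005).

For decoding, Backurs and Tzamos (2017) give time lower bounds under hypotheses on shortest paths and weighted cliques. Alman and Vassilevska Williams (2026) have since refuted the first of these hypotheses. For Boolean matrices, the online problem has been studied in the cell-probe model (Larsen and Williams 2017; Chakraborty, Kamma and Larsen 2018), where the tight lower bound requires the data structure to be succinct. We know of no earlier bound of the form $n^{1+\Omega(1)}$ for online $(\max,+)$-multiplication with tests on four or more numbers and unlimited preprocessing.

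**Approach.** We regard the matrix as a weighted bipartite graph. Adding constants to rows and columns preserves the alternating sum around every cycle, but it can change the weights on a forest arbitrarily. In a graph of high girth, a test on a few entries sees only a forest. We use the dual Ramsey theorem to turn this observation into a lower bound for arbitrary tests. The use of Ramsey's theorem against tests of bounded arity is due to Moran, Snir and Manber (1985).

Conversely, short cycles let an algorithm deduce the outcome of one comparison from others. We combine this with the sampling argument of Kane, Lovett and Moran, a count of monotone paths (Graham and Kleitman 1973; Bodwin 2025), and the clustering that Baswana and Sen (2007) use for spanners.

**Contributions.** (i) We prove the following bounds on the expected number of tests per vector.

| Numbers per test | Tests per vector |
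|---|---|
| 4 or 5 | $\Theta(n^{3/2})$ |
| 6 or 7 | $\Theta(n^{4/3})$ |
| 10 or 11 | $\Theta(n^{6/5})$ |
| $2g$ or $2g+1$, for any fixed $g\ge2$ | $\Omega(n^{1+2/(3g-2)})$ and $O(n^{1+1/g})$ |

The upper bound in the last row is tight under the girth conjecture. Everything displayed in the table is unconditional. (ii) We deduce a polynomial separation between online and batched multiplication. (iii) We show that even an algorithm that knows the matrix exactly needs $\Omega(n^{4/3})$ comparisons between candidate scores. Up to a factor $O(\log^2 n)$, the number needed equals an extremal function of unique shortest paths.

All these bounds count tests. The lower bounds concern the multiplication routine, and do not cover decoders that avoid it.

## Preliminaries

### Notation

Entries lie in $\mathbb R_*=\mathbb R\cup\{-\infty\}$, and $(A*b)[i]=\max_j\{A[i,j]+b[j]\}$. The rows and the columns of $A$ form the two *sides* of a bipartite graph. For an edge $e=(i,j)$ we write $A(e)=A[i,j]$, and we call $M(e)=A[i,j]+b[j]$ its *score*. Hidden constants may depend on the number of arguments of a test.

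### Online multiplication with local tests

**Problem 1.** An $n\times n$ matrix $A$ is given, followed by vectors $b_1,\dots,b_m$, one per round. In round $\tau$, before $b_{\tau+1}$ is revealed, output for each row $i$ a column attaining $(A*b_\tau)[i]$.

In MAPD, $A$ is the transposed matrix of transition log-probabilities, and the output columns are the Viterbi back-pointers (CFR, Lemma 1).

**Definition 1.** An *$s$-local test* applies an arbitrary function with finitely many values to at most $s$ specified input numbers. An *$s$-linear test* returns the sign of a linear form in at most $s$ finite input numbers, or checks whether one number is $-\infty$.

For given $n$ and $m$, an *$s$-local algorithm* has a finite collection of $s$-local tests, and accesses its input only through them. Its next test and its output may depend in any way on earlier outcomes and on random bits. An *$s$-linear algorithm* is defined likewise. The *cost* of round $\tau$ is the number of tests in that round that involve an entry of $b_\tau$.

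Thus memory, computation, and all tests on the matrix and on past vectors are free. Both algorithms of CFR are 4-local, including their preprocessing.

### Graphs of high girth

There are bipartite graphs with $n$ vertices per side, no cycle of length at most $2g+1$, and the following numbers of edges:

- $\Omega(n^{1+1/g})$ for $g=2$, from projective planes, and for $g=3,5$ (Benson 1966);
- $\Omega(n^{1+2/(3g-2)})$ for every $g\ge2$ (Lazebnik, Ustimenko and Woldar 1995).

The girth conjecture (Erdős 1964) asserts that the first bound holds for every $g$.

## From girth to lower bounds

We use the dual Ramsey theorem of Graham and Rothschild (1971). *For all $k\le K$ and $r$ there is an $N$ with the following property. Whenever the partitions of $\{1,\dots,N\}$ into $k$ blocks are colored with $r$ colors, there is a partition into $K$ blocks all of whose $k$-block coarsenings have the same color.* Applying the theorem once for each $k$, to the blocks of the previous partition, gives the conclusion for all $k\le K$ simultaneously.

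Let $D$ be a finite ordered set and $\Lambda$ a finite set of integers. The *profile* of $\lambda_1,\dots,\lambda_s\in\Lambda^D$ is the list of the distinct tuples $(\lambda_1(u),\dots,\lambda_s(u))$, for $u\in D$, in order of first appearance.

**Lemma 1.** *For every finite coloring $\chi$ of $\mathbb Z^s$, there is a vector $x$ of positive integers, indexed by $D$, such that $\chi(\langle\lambda_1,x\rangle,\dots,\langle\lambda_s,x\rangle)$ depends only on the profile of $\lambda_1,\dots,\lambda_s\in\Lambda^D$.*

*Proof.* List the blocks of every partition in order of their least elements. For $k\le|D|$, color the partition $(B_1,\dots,B_k)$ by the function
$$(\pi_1,\dots,\pi_k)\in(\Lambda^s)^k\ \longmapsto\ \chi\Big(\sum_h|B_h|\,\pi_h\Big).$$
The number of colors is bounded independently of $N$. So there is a partition $(X_u)_{u\in D}$ for which the color of a coarsening depends only on its number of blocks. Put $x_u=|X_u|$.

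Suppose $\lambda_1,\dots,\lambda_s$ have profile $(\pi_1,\dots,\pi_k)$. Let $B_h$ be the union of the blocks $X_u$ for which $u$ has tuple $\pi_h$. The sets $B_h$ are in order of their least elements, and $(\langle\lambda_1,x\rangle,\dots,\langle\lambda_s,x\rangle)=\sum_h|B_h|\pi_h$. The value of $\chi$ at this point is the common color of the $k$-block coarsenings, evaluated at the profile. ∎

Past vectors behave like additional rows of the matrix, and these rows create short cycles. The next lemma constructs a sequence in which they nevertheless give no help.

**Lemma 2.** *Let $\Gamma$ be a bipartite graph on the rows and columns with no cycle of length at most $s$. Fix a finite collection of $s$-local tests. There are an input $I=(A,b_1,\dots,b_m)$ and numbers $\delta_1,\dots,\delta_m$ with the following property. For every $e\in\Gamma$ and every $\tau$, let $I_{e,\tau}$ be obtained from $I$ by adding $\delta_\tau$ to $A(e)$. Then:*

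1. *In round $\tau$ of $I_{e,\tau}$, the edge $e$ is the unique maximum of its row.*
2. *Every test in the collection that involves only $A,b_1,\dots,b_{\tau-1}$ has the same outcome on $I$ and on $I_{e,\tau}$.*

*Proof.* **Construction.** Let $D$ consist of the pairs $(t,z)$, where $1\le t\le m+1$ and $z$ maps the $2n$ vertices to $\{0,\dots,2^{m+1-t}-1\}$. Order $D$ so that $t$ is nondecreasing. Let $\Lambda$ be the set of integers of absolute value at most $2^{m+1}$.

Pad every test to $s$ arguments with dummy zeros. For $v\in\mathbb Z^s$, let $\chi(v)$ record the value of every test function on $v$, and on every tuple obtained by replacing some coordinates of $v$ by $-\infty$. Take $x$ from Lemma 1, and define
$$A[i,j]=\sum_{(t,z)}\big(z(i)-z(j)\big)x_{t,z}\qquad\text{for }(i,j)\in\Gamma,$$
$$b_\tau[j]=\sum_{(t,z):\,t\le\tau}z(j)\,x_{t,z},\qquad\qquad \delta_\tau=2^{m-\tau}\sum_{(t,z):\,t>\tau}x_{t,z}.$$
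Here $i$ denotes a row vertex and $j$ a column vertex. The other entries of $A$ are $-\infty$, and we assign them the zero coefficient vector.

**First property.** For $(i,j)\in\Gamma$, the score in round $\tau$ of $I$ is $r_i-\beta_j$, where
$$r_i=\sum_{(t,z)}z(i)\,x_{t,z},\qquad \beta_j=\sum_{(t,z):\,t>\tau}z(j)\,x_{t,z}.$$
For $t>\tau$ we have $z(j)<2^{m-\tau}$, so $0\le\beta_j<\delta_\tau$. After the change, $e$ is the only edge of its row $i$ whose score exceeds $r_i$.

**Second property.** We need only consider a test that involves $A(e)$, where $e=(i,j)$. The edges of $\Gamma$ among its arguments number at most $s$, so they form a forest. Delete $e$ from this forest, and let $S$ be the vertex set of the component of $i$. For an edge $(i',j')$ of the forest, $\mathbf 1_S(i')-\mathbf 1_S(j')$ equals $1$ if the edge is $e$, and $0$ otherwise.

Consider the tuple of coefficients of the test's arguments at a pair $(t,z)$. If $t\le\tau$, it is the same in both inputs. If $t\ge\tau$, all entries of $b_1,\dots,b_{\tau-1}$ have coefficient zero. Hence, for $t>\tau$:

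- in $I$, the tuple at $(t,z)$ equals the tuple at $(\tau,z)$;
- in $I_{e,\tau}$, it equals the tuple at $(\tau,\,z+2^{m-\tau}\mathbf 1_S)$.

The last pair belongs to $D$, since its values are at most $2^{m+1-\tau}-1$. So in both inputs, every tuple first appears at a pair with $t\le\tau$. The two profiles are equal, and Lemma 1 gives equal outcomes. ∎

**Theorem 1.** *Let $s\ge2$, and let $\Gamma$ be a bipartite graph with $n$ vertices per side, $|\Gamma|$ edges, and no cycle of length at most $s$. Suppose that, on every input, an $s$-local algorithm answers each round correctly with probability at least $2/3$. Then there is an input on which each of the $m$ rounds has expected cost at least*
$$\frac{\tfrac23|\Gamma|-n}{s-1}.$$

*Proof.* Take $I$ from Lemma 2 and fix $\tau$. In round $\tau$ on $I$, let $h_e$ be the probability that some test involves both $A(e)$ and an entry of $b_\tau$. Let $o_e$ be the probability that $e$ is output in that round.

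Run the algorithm on $I$ and $I_{e,\tau}$ with the same random bits. Unless a test of the kind just described is made, the runs agree through round $\tau$, by the second property. The run on $I_{e,\tau}$ is correct only if it outputs $e$. Hence $h_e+o_e\ge2/3$.

Now sum over $e\in\Gamma$. We have $\sum_e o_e\le n$, and a test that involves $b_\tau$ involves at most $s-1$ matrix entries. ∎

The integers in this input are very large. No bound independent of the algorithm is possible, since one local test can read an integer from any prescribed finite range.

## An $O(n^{1+1/g})$ algorithm

Fix $g\ge2$. For a walk $P=e_1\cdots e_\ell$ on the finite entries of $A$, put $\operatorname{alt}(P)=A(e_1)-A(e_2)+\cdots\pm A(e_\ell)$. The empty walk has alternating sum $0$.

The preprocessing finds the finite entries. Then, for each start and end vertex, it sorts the walks of length at most $g$ by their alternating sums, recording ties. This takes $O(n^{g+1}\log n)$ tests, all $2g$-linear.

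Each round begins by finding the finite entries of $b$, with $n$ tests. Let $E$ be the set of edges of finite score. We ignore rows that have no such edge.

### Four numbers per test

The first lemma is an online form of Fredman's bound.

**Lemma 3.** *The row maxima of an instance with $N$ rows and $t$ columns can be found deterministically with $O(t\sqrt N)$ 4-linear tests.*

*Proof.* Assume that $t$ is a power of two, and merge blocks of columns along a balanced binary tree. When two blocks of width $w$ are merged, each row has at most one winner in each. Group the rows with two winners by their pair of winners $(j,j')$.

Within a group, we must compare $b[j]-b[j']$ with the numbers $A[i,j']-A[i,j]$. These were sorted in the preprocessing, as alternating sums of walks of length two. For a group of size $q$, binary search takes at most $2\log_2(1+q)$ tests.

There are $w^2$ groups, so by concavity the merge costs at most $2w^2\log_2(1+N/w^2)$. Put $u=w/\sqrt N$. The $t/(2w)$ merges at width $w$ cost at most $t\sqrt N\cdot u\log_2(1+u^{-2})$ in total. The sum of $u\log_2(1+u^{-2})$ over any geometric progression of ratio two is $O(1)$. ∎

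From now on, $g\ge3$.

### Inference along walks

A *potential* $\varphi$ assigns a real number to each vertex. The *slack* of an edge $e=xy$ is $\sigma(e)=\varphi(x)+\varphi(y)-A(e)$. We call an edge *lighter* than another if its slack is smaller. The *value* of a walk $P=e_1\cdots e_\ell$ from $x$ to $y$ is
$$\operatorname{val}(P)=\sigma(e_1)-\sigma(e_2)+\cdots\pm\sigma(e_\ell)=\varphi(x)-(-1)^\ell\varphi(y)-\operatorname{alt}(P).$$
Walks with the same start and end have lengths of equal parity. Hence *the preprocessing has already ordered their values, whatever the potential*, provided their lengths are at most $g$.

A walk is *descending* if $\sigma(e_1)\ge\dots\ge\sigma(e_\ell)\ge0$. The empty walk counts as descending.

**Definition 2.** A set $S$ of edges *certifies* an edge $e$ if it contains descending walks $Q$ and $P'$ such that $P=eQ$ and $P'$ have the same start and end, both have length at most $g$, and $\operatorname{val}(P)\ge\operatorname{val}(P')$.

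**Lemma 4.** *If $S$ certifies $e$, then $\sigma(e)\ge0$. If, in addition, all slacks in $S$ are positive, then $\sigma(e)>0$.*

*Proof.* Pairing consecutive terms shows that a descending walk has nonnegative value. If its length is odd, the value is at least its last slack. Now
$$\sigma(e)=\operatorname{val}(P)+\operatorname{val}(Q)\ge\operatorname{val}(P')+\operatorname{val}(Q),$$
and one of $P'$ and $Q$ has odd length. ∎

**Lemma 5.** *Let $X$ be a nonempty set of vertices on one side. Let $K$ be a set of edges of nonnegative slack, each with an endpoint in $X$. If $|K|>(g+2)\,n|X|^{1/g}$, then some $e\in K$ is certified by $K\setminus\{e\}$.*

*Proof.* Order $K$ by slack, breaking ties arbitrarily. Call a walk *monotone* if its edges strictly decrease in this order. Let $T$ be the number of monotone walks of length $g$ that start in $X$.

**Counting.** We follow the argument in (Bodwin 2025). Let $K'\subseteq K$, and place a token on each of the $2n$ vertices. Scan $K'$ in decreasing order, swapping the tokens at the ends of each edge. The tokens trace monotone walks of total length $2|K'|$. If $|K'|\ge(g+1)n$, one of these has length at least $g+1$, and so contains a walk of length $g$ starting in $X$. Deleting an edge of that walk and repeating shows that every $K'$ contains at least $|K'|-(g+1)n$ such walks.

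Form $K'$ by keeping each edge independently with probability $p=(g+2)n/|K|$. Taking expectations gives $p^gT\ge n$, so $T>n|X|$. There are at most $n|X|$ choices of start and end. Thus two distinct monotone walks of length $g$ have the same start and end.

**The certificate.** Among all pairs of distinct monotone walks of length at most $g$ with the same start and end, choose one of least total length. Empty walks are allowed.

If both walks are nonempty, their first edges differ, since a common first edge could be removed. Moreover, neither walk contains the first edge of the other. Otherwise it would return to its start, and its closed prefix, paired with the empty walk, would give a shorter pair.

Name the walks $P$ and $P'$ so that $P$ is nonempty and $\operatorname{val}(P)\ge\operatorname{val}(P')$. This is also possible when one walk is empty, as the other has nonnegative value. Write $P=eQ$. Then $Q$ and $P'$ avoid $e$ and certify it. ∎

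The next lemma is the sampling argument of Kane, Lovett and Moran (2019, Lemma 4.2).

**Lemma 6.** *Let "$S$ settles $e$" be a relation between subsets and elements of a finite set $Z$, preserved when $S$ grows. Suppose that every subset of more than $F$ elements has an element settled by the others, where $F\ge1$ is an integer. Repeatedly sample $2F$ of the remaining elements uniformly, or all of them if fewer remain, and delete them together with the elements they settle. Then the expected number of iterations is $O(\log(2+|Z|))$.*

*Proof.* In any subset, at most $F$ elements are not settled by the others; otherwise apply the hypothesis to those elements. By symmetry in a random subset of size $2F+1$, a random element outside the sample is settled with probability greater than $1/2$. So each iteration at least halves the expected number of remaining elements. ∎

### Subgraphs with one small side

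Give each row $i$ a *reference edge* $\rho(i)\in E$, initially arbitrary, and set
$$\varphi(i)=M(\rho(i))\ \text{ for rows},\qquad \varphi(j)=-b[j]\ \text{ for columns}.$$
An edge $e$ in row $i$ then has slack $M(\rho(i))-M(e)$. A row potential involves two input numbers, and a column potential involves one. Comparing two slacks is therefore 4-linear if the edges share a row, and 6-linear if they share a column.

**Lemma 7.** *Let $X$ be a set of vertices on one side, let $H\subseteq E$ be a set of edges meeting $X$, and let $V$ be either side. Each of the following tasks takes $O(n|X|^{1/g}\log^3n)$ expected tests.*

- *(a) Given an edge $p(x)\in E$ at each $x\in V$ met by $H$, find the edges of $H$ at each such $x$ that are lighter than $p(x)$.*
- *(b) Find a lightest edge of $H$ at each $x\in V$ met by $H$.*

*The tests are 6-linear if $V$ is the set of rows, and 8-linear if it is the set of columns.*

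*Proof.* (a) Replace $\varphi(x)$ by $\varphi(x)-\sigma(p(x))=A(p(x))-\varphi(y)$, where $p(x)=xy$. The required edges are those whose new slack $\sigma'$ is negative. A new potential involves two input numbers if $V$ is the set of rows, and three otherwise. So testing the sign of a new slack, or comparing the new slacks of two adjacent edges, involves at most six or eight numbers, respectively.

Say that $S\subseteq H$ settles $e$ if its edges with $\sigma'\ge0$ certify $e$, or if its edges with $\sigma'<0$ certify $e$ after $A$ and the potential are negated. By Lemma 4, these cases imply $\sigma'(e)\ge0$ and $\sigma'(e)<0$, respectively. Lemma 5, applied to the larger of the two sign classes, gives the hypothesis of Lemma 6 with $F=O(n|X|^{1/g})$.

To find all edges settled by a sample, test the signs of its edges and sort them around each vertex. This identifies its descending walks, and the preprocessing supplies the rest. An iteration costs $O(F\log n)$ tests, for an expected total of $O(F\log^2n)$.

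(b) Choose a uniformly random remaining edge at each $x$, and use (a) to keep only the lighter ones. Repeat until no edges remain. The expected number of edges at least halves each time, so the expected number of repetitions is $O(\log n)$. The last edge chosen at $x$ is a lightest one. ∎

Part (b) already solves Problem 1 with $O(n^{1+1/g}\log^3n)$ tests per vector. To remove the logarithms, we use it only when $X$ is polynomially smaller than $n$.

### The complete algorithm

**Theorem 2.** *For every fixed $g\ge2$, there is a $2g$-linear algorithm for Problem 1 that never errs and makes $O(n^{1+1/g})$ expected tests per round, after $O(n^{g+1}\log n)$ tests on the matrix. For $g=2$ it is deterministic.*

*Proof.* Lemma 3 covers $g=2$. Let $g\ge3$ and $d=\lceil n^{1/g}\rceil$.

**Levels.** Let $V_\ell$ be the set of columns for even $\ell$, and the set of rows for odd $\ell$. Start with $C_0=V_0$ and $E_0=E$. Each column $y$ has the empty walk $W_0(y)$ and the *center* $c_0(y)=y$. For $\ell=1,\dots,g-1$, proceed as follows.

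1. Form $C_\ell$ by keeping each element of $C_{\ell-1}$ independently with probability $1/d$. Let $X_\ell$ be the set of $y\in V_{\ell-1}$ for which $c_{\ell-1}(y)$ is defined and lies in $C_\ell$.
2. For $x\in V_\ell$, let $p_\ell(x)=xy$ be a lightest edge of $E_{\ell-1}$ from $x$ to $X_\ell$, if one exists. In that case put $W_\ell(x)=p_\ell(x)W_{\ell-1}(y)$ and $c_\ell(x)=c_{\ell-1}(y)$.
3. Define $E_\ell$ as the set of $e\in E_{\ell-1}$ whose endpoint $x\in V_\ell$ has $p_\ell(x)$ defined and $\sigma(e)\ge\sigma(p_\ell(x))$. We do not compute this set in full.

After level 1, reset $\rho(i)=p_1(i)$ wherever the latter exists. This leaves the order of the slacks within each row unchanged, and makes $\sigma(p_1(i))=0$. By induction, $W_\ell(x)$ is a descending walk of length $\ell$ from $x$ to $c_\ell(x)$.

**Cost of building the levels.** Let $H$ be the set of edges meeting $X_\ell$. We find $H\cap E_{\ell-1}$ by applying Lemma 7(a) to $p_1,\dots,p_{\ell-1}$ in turn, discarding the edges at vertices where these are undefined. We then find $p_\ell$ by Lemma 7(b). Since $\mathbb E|X_\ell|\le n/d$, concavity bounds the expected cost by
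$$O\big(n(n/d)^{1/g}\log^3n\big)=O(n^{1+1/g}).$$

For $g\ge4$, all these tests are $2g$-linear. For $g=3$, the only use of Lemma 7 with $V$ the set of columns is to find $p_2$. There we must maximize $A[i,j]-\varphi(i)$ over the edges of $H\cap E_1$ in each column $j$. We apply Lemma 3 instead, to the transposed matrix restricted to these edges, with vector $-\varphi$. This takes $O(|X_2|\sqrt n)$ 6-linear tests, which is $O(n^{7/6})$ in expectation.

**Bundles.** The *level* of an edge is the largest $\ell\le g-1$ for which it lies in $E_\ell$. It can be found with at most $g-1$ tests, each 6-linear. For $y\in V_{\ell+1}$ and $c\in C_\ell$, define the *bundle*
$$B_\ell(y,c)=\{yx\in E:\ c_\ell(x)=c\}.$$
An edge of level $\ell$ lies in exactly one bundle with index $\ell$, its *own bundle*. Call a bundle *active* if it is the own bundle of some edge. A bundle with index 0 contains at most one edge.

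We claim that the expected number of active bundles is at most $gnd$. For $\ell=g-1$, the expected number of all bundles is $n\cdot n/d^{g-1}\le nd$.

For $\ell<g-1$, fix $y$ and condition on the construction through level $\ell$. List the bundles $B_\ell(y,c)$ that meet $E_\ell$, in increasing order of the slack of their lightest edge in $E_\ell$. The first bundle whose center lies in $C_{\ell+1}$ determines $\sigma(p_{\ell+1}(y))$. In that bundle and all later ones, every edge of $E_\ell$ belongs to $E_{\ell+1}$. So only earlier bundles can be active. Their expected number is at most $d$, counting the whole list if no center is kept. This proves the claim.

**Elimination.** Start with $R=E$ and an empty list $L$. While $R$ is nonempty, call the following procedure on any $e\in R$.

> **procedure** Resolve($e$)
> 1. Find the level $\ell$ of $e$, and let $B$ be its own bundle.
> 2. If $\ell=0$, move $e$ from $R$ to $L$ and return.
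> 3. While $B\cap R\ne\emptyset$:
>    - choose $e'=yx\in B\cap R$, with $x\in V_\ell$, minimizing $\operatorname{val}(e'W_\ell(x))$;
>    - if the level of $e'$ is at least $\ell$, delete all of $B$ from $R$; otherwise call Resolve($e'$).

Choosing $e'$ needs no tests, because the walks being compared have the same start, the same end, and length $\ell+1\le g$. Finally, output in each row an edge of highest score among its reference edge and its edges in $L$.

**Correctness.** Suppose $B$ is deleted because of $e'=yx$. Since $e'\in E_\ell$, the walk $e'W_\ell(x)$ is descending. For any $\hat e=y\hat x\in B\cap R$, apply Lemma 4 with $Q=W_\ell(\hat x)$ and $P'=e'W_\ell(x)$. It gives $\sigma(\hat e)\ge0$. So no edge outside $L$ has a higher score than the reference edge of its row.

**Number of tests.** Nested calls have strictly decreasing levels. A call starts with an edge in $R$, and returns only when that edge's own bundle is disjoint from $R$. Hence there is at most one call per active bundle. Each iteration of the loop either ends its call or starts another. The elimination therefore makes $O(g)$ tests per active bundle.

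The final selection takes at most $|L|$ tests, and $|L|$ is at most the number of active bundles. The expected total is $O(g^2nd)=O(n^{1+1/g})$. ∎

Once $A$ is preprocessed, a round is a tree of tests and random choices of polynomial depth. It can be tabulated in exponential time and space, after which the running time is proportional to the number of tests and random draws. By Lemma 1 of CFR, this solves MAPD in $O(mn^{1+1/g})$ expected time after exponential preprocessing.

Theorems 1 and 2, with the known graphs of high girth, combine into the main result.

**Corollary 1.** *Fix $s\ge4$ and let $g=\lfloor s/2\rfloor$. For any number of vectors, the optimal expected cost per round of an $s$-local algorithm is $\Omega(n^{1+2/(3g-2)})$ and $O(n^{1+1/g})$. It is $\Theta(n^{1+1/g})$ for $s\in\{4,5,6,7,10,11\}$, and for all $s$ under the girth conjecture. The same holds for $s$-linear algorithms.*

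In particular, no constant $s$ gives near-linear cost online. Batched multiplication behaves differently.

**Corollary 2.** *Multiplying an $n\times n$ matrix by $n$ vectors takes $O(n^2\log^2n)$ 8-linear tests if the vectors are given together. It requires $\Omega(n^{11/5})$ 8-local tests if they are given online.*

*Proof.* The lower bound is Corollary 1. For the upper bound, we use Corollary 1.9 of Kane, Lovett and Moran (2019). It finds the signs of $h$ linear forms in $N$ variables, with coefficients in $\{-1,0,1\}$, using $O(N\log N\log h)$ sign tests of those forms and of their pairwise differences. Apply it to the at most $n^4$ forms $A[i,j]+b_\tau[j]-A[i,j']-b_\tau[j']$ whose terms are finite, with $N\le2n^2$. ∎

## When the matrix is known exactly

Theorem 1 uses the fact that the tests made during preprocessing are also local. We now drop that restriction. A *score-comparison algorithm* may depend on $A$ in any way, and learns about $b$ only by comparing two scores, as the Viterbi algorithm does.

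Consider $n$ edge-disjoint paths, possibly trivial, in a directed graph on $n$ vertices with positive weights. Require each to be the unique shortest path between its endpoints. Let $U(n)$ be the largest possible total number of their edges. This quantity arises in the study of distance preservers, which gives $U(n)=\Omega(n^{4/3})$ (Coppersmith and Elkin 2006) and $U(n)=o(n^{3/2})$ (Lin 2026). The following theorem is proved in the Appendix.

**Theorem 3.** *For some $n\times n$ matrix, every score-comparison algorithm with error probability at most $1/3$ makes at least $U(n)/6=\Omega(n^{4/3})$ expected comparisons on some vector. For every matrix, $O(U(n)\log^2n)$ expected comparisons suffice, with no error.*

## Conclusion and future works

The exponent $3/2$ obtained by CFR is optimal for tests on four numbers, whatever their form and however much is precomputed from their outcomes. Wider tests lower the exponent, at a rate governed by the density of graphs of high girth. Several questions remain:

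- prove the bound $\Omega(n^{1+1/g})$ without the girth conjecture, starting with $g=4$;
- make Theorem 2 deterministic for $g\ge3$;
- decide whether 4-linear tests can beat Fredman's $O(n^{5/2})$ in the batched setting, which Theorem 1 rules out online.

## Appendix: Missing proofs

*Proof of Theorem 3.* **The size of $U(n)$.** We recall the geometric idea of Coppersmith and Elkin. Take the grid $\{0,\dots,k-1\}\times\{0,\dots,2k^2-1\}$. For integers $0\le a<k$ and $0\le c<k^2$, take the path along the line $y=ax+c$, with Euclidean edge lengths. These paths are edge-disjoint, and each is uniquely shortest by the triangle inequality. There are $2k^3$ vertices, $k^3$ paths and $k^3(k-1)$ edges, so $U(n)=\Omega(n^{4/3})$.

**Lower bound.** Let $\pi_1,\dots,\pi_n$ attain $U(n)$. Let $G$ be their union and $W$ its total weight. For $j\in\pi_i$, let $A[i,j]$ be $4iW$ plus the length of $\pi_i$ up to $j$. The other entries are $-\infty$. For $b=0$, the scores in row $i$ strictly increase along $\pi_i$.

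Fix a vertex $j$ of $\pi_i$ other than its last vertex $t$, and let $w$ be the length of $\pi_i$ from $j$ to $t$. Form $G'$ by removing $j$ from $\pi_i$ only. That is, delete the edges of $\pi_i$ at $j$ and, if there were two, replace them by one edge of their total weight.

Let $d'(x)$ be the distance from $x$ to $t$ in $G'$, possibly infinite. A path from $j$ to $t$ in $G'$ expands to a walk in $G$ of the same length that leaves $\pi_i$ at $j$. By uniqueness, $d'(j)>w$. Put
$$b'[x]=(1-\varepsilon)\min\{d'(x),2w\},$$
with $\varepsilon>0$ small enough that $b'[j]>w$. Since $b'[t]=0$, the entry $(i,j)$ now beats $(i,t)$.

For each edge $(x,y)$ of $G'$, the difference $b'[x]-b'[y]$ is less than its weight. So the order within every row is unchanged, apart from the entry $(i,j)$. The offsets $4iW$ preserve all comparisons between different rows.

Thus $0$ and $b'$ require different answers in row $i$, and only a comparison involving $(i,j)$ distinguishes them. On input $0$, the algorithm must make such a comparison with probability at least $1/3$. There are $U(n)$ such entries, and each comparison involves at most two.

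**Upper bound.** First, we can dispose of infinite entries of $b$. Replace them by sufficiently negative finite numbers, far apart and increasing with the column index. Also add $j\varepsilon$ to each $b[j]$, for a sufficiently small $\varepsilon>0$. Within a row, this amounts to breaking all ties by column index. We may therefore assume that $b$ is finite and that the finite scores in each row are distinct.

Sorting a set $S$ of finite entries within each row yields linear inequalities on $b$. Say that $S$ settles $(i,j)$ if these inequalities imply $M(i,j)\le M(i,t)$ for some $(i,t)\in S$. We verify the hypothesis of Lemma 6 with $F=U(n)+n$.

Let $K$ have more than $F$ entries. For each row $i$, join the columns of its entries in $K$ into a path $\pi_i$, in increasing order of score. Weight each edge by the difference of the two scores. The resulting multigraph has more than $U(n)$ edges. If every $\pi_i$ were uniquely shortest, there would be no parallel edges, and the definition of $U(n)$ would be contradicted. So some $\pi_i$, ending at $t$, has a different simple path with the same endpoints and no greater length.

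Let $j$ be the vertex where this path first leaves $\pi_i$, and let $Q$ be its part from $j$ to $t$. The length of $Q$ is at most $M(i,t)-M(i,j)$. Also, $Q$ uses no edge of $\pi_i$ at $j$. Hence each edge $(x,y)$ of $Q$, coming from a row $k$, gives an inequality
$$b[x]-b[y]\le A[k,y]-A[k,x]$$
that is known from $K\setminus\{(i,j)\}$. Their sum is $b[j]-b[t]\le c$, where $c$ is a sum of differences of entries of $A$. Evaluating at the actual vector gives
$$c=\operatorname{length}(Q)+b[j]-b[t]\le A[i,t]-A[i,j].$$
So $K\setminus\{(i,j)\}$ settles $(i,j)$.

Run the procedure of Lemma 6, and keep the best sampled entry of each row. Each iteration takes $O(F\log n)$ comparisons, so the expected total is $O(U(n)\log^2n)$. ∎
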